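# Minimax Sample Complexity and Polynomial-Time Estimation in Learning Linear Recurrent Networks from Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks describe long sequences with few parameters, but it has remained open how many samples they need and whether that number can be reached efficiently. This paper answers both questions up to constant factors. For networks with $r\ge2$ hidden states, $m$ inputs and $p$ outputs, trained on $N$ sequences of length $L$ with noise level $\sigma$, we prove that the minimax squared prediction error is of order
$$\frac{\sigma^2\, r\,\{m+p+\log(1+L/r)\}}{N}.$$
A polynomial-time estimator attains this rate as soon as $N\gtrsim r\{m+\log(1+L/r)\}$, so the number of sequences may be exponentially smaller than their length. We assume nothing about stability, eigenvalue separation or the size of the weights. The estimator tolerates misspecification, and it needs to know neither $\sigma$ nor $r$. We also obtain matching upper and lower bounds for identifying a multi-input multi-output system from a single trajectory.

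## 1. Introduction

Linear state-space models are a basic tool of control, signal processing and time series analysis. In machine learning they appear as linear recurrent neural networks (RNNs), and they form the sequence-mixing layers of architectures designed for long inputs (Gu et al., 2022; Orvieto et al., 2023). Their appeal is that the number of weights does not grow with the sequence length $L$. One therefore expects their sample complexity to depend only weakly on $L$.

Du et al. (2018) posed the problem of determining this sample complexity. For a network with $r$ states, $m$ inputs and one output, they bounded the minimax squared error from $N$ sequences between constant multiples of
$$\frac{\sigma^2 m\min(r,L)}{N}\qquad\text{and}\qquad \frac{\sigma^2(m+L)\min(r,m)\log(Lm)}{N}.$$
For long sequences the gap is at least of order $L$ when $r$ and $m$ are fixed. Moreover, their upper bound concerns the global minimizer of a non-convex loss, and they left its computation open. Convex methods based on the Hankel nuclear norm avoid this obstacle, but their guarantees use specially shaped inputs and lose logarithmic factors (Cai et al., 2016; Sun et al., 2022).

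We make three contributions.

**Determine the minimax rate.** We prove matching upper and lower bounds for any numbers of inputs and outputs. The sequence length costs only the additive term $r\log(1+L/r)$, which multiplies neither $m$ nor $p$.

**Attain the rate in polynomial time.** Our estimator alternates a convex least-squares step with a truncated singular value decomposition (SVD). It works with ordinary sub-Gaussian inputs and with far fewer sequences than the $mL$ that unstructured regression requires.

**Extend the results to other settings.** We cover misspecified models, unknown order, and data from a single trajectory with correlated noise.

## 2. Low-Rank Representation of Linear Recurrent Networks

A linear RNN maps inputs $x_s\in\mathbb R^m$ to outputs $Cz_s\in\mathbb R^p$ through
$$z_0=0,\qquad z_s=Az_{s-1}+Bx_s, \tag{1}$$
where $A\in\mathbb R^{r\times r}$, $B\in\mathbb R^{r\times m}$ and $C\in\mathbb R^{p\times r}$. Its output after $L$ steps is $Gu$, where
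$$G=(G_0,\dots,G_{L-1})\in\mathbb R^{p\times mL},\qquad G_t=CA^tB,\qquad u=(x_L;\dots;x_1)\in\mathbb R^{mL}.$$
We call $G$ the *kernel* and $t$ the *lag*.

**Definition 1 (order).** $\mathcal R_r$ is the set of kernels of all networks (1) with $r$ states.

A shift register realizes any kernel with $L\min(m,p)$ states, so we take $1\le r\le L\min(m,p)$. With $r'=\min(r,L)$, put
$$\Delta_r=r\{m+p+\log(1+L/r)\},\qquad \Delta'_r=r'\{m+\log(1+L/r')\}.$$
These satisfy $m+\log(1+L)\le\Delta_r'\le\Delta_r$.

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. A random vector or matrix $\zeta$ is *$v$-sub-Gaussian* if $\mathbb Ee^{\langle b,\zeta\rangle}\le e^{v^2\|b\|^2/2}$ for all $b$. Constants hidden by $\lesssim$ depend at most on the parameter $\kappa$ of assumption A1 below, and $c_0$ denotes a sufficiently large constant of this kind.

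### 2.1 Lifting a Kernel to a Matrix

**Definition 2 (lifting).** Let $a=\lceil L/2\rceil$. Set $\Gamma G=\operatorname{diag}(\Gamma^+G,\Gamma^-G)$, where
$$(\Gamma^+G)_{ij}=(ij)^{-1/4}G_{i+j-2},\qquad (\Gamma^-G)_{ij}=(ij)^{-1/4}G_{L+1-i-j},\qquad 1\le i,j\le a.$$
The *lag* of a block position $(i,j)$ is $i+j-2$ in the first half and $L+1-i-j$ in the second.

To return from a matrix to a kernel, we read only positions where $i$ and $j$ are comparable.

**Definition 3 (read-out).** Let $I_k=\{i\le a:2^k\le i<2^{k+1}\}$ for $k\ge0$. A *tile* $Q$ is a nonempty set of positions $I_k\times I_k$ or $I_k\times I_{k+1}$ in one of the two halves, and $q_Q=2^{k+2}$. Let $Q(t)$ be the set of its positions with lag $t$. For $Z\in\mathbb R^{2ap\times2am}$, define the kernel $\Psi Z$ by
$$(\Psi Z)_t=\frac1{\mu_t}\sum_Qq_Q^{-1/2}\sum_{(i,j)\in Q(t)}Z_{ij},\qquad \mu_t=\sum_Qq_Q^{-1/2}\sum_{(i,j)\in Q(t)}(ij)^{-1/4}.$$
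Here $Z_{ij}$ is the $p\times m$ block in the half that contains $Q$.

**Lemma 4.** *We have $\mu_t\ge1/12$ for all $t$. For all $G$ and $Z$,*
$$\Psi\Gamma G=G,\qquad\|\Gamma G\|\le3\|G\|,\qquad\|\Psi Z\|\le34\|Z\|.$$
*If $G\in\mathcal R_r$, then $\operatorname{rank}\Gamma G\le2r$.*

Appendix A.1 gives the proof. An unweighted Hankel matrix repeats some lags about $L/2$ times and others only once. The weights $(ij)^{-1/4}$ remove this distortion without changing the rank.

### 2.2 Complexity of the Read-Out

Define the symmetric convex sets
$$\mathcal B=\{Z:\|Z\|\le1,\ \|Z\|_*\le2\sqrt r\},\qquad\mathcal K=\Psi\mathcal B .$$
A matrix of rank at most $4r$ and norm at most one lies in $\mathcal B$. Lemma 4 therefore gives
$$G-\Psi Z\in\|\Gamma G-Z\|\,\mathcal K\qquad\text{if }G\in\mathcal R_r\text{ and }\operatorname{rank}Z\le2r. \tag{2}$$
Let $w(S)=\mathbb E\sup_{H\in S}\langle g,H\rangle$ denote the Gaussian width of $S$, where $g$ is standard Gaussian.

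**Lemma 5.** *For all positive integers $r,m,p,L$, we have $w(\mathcal K)^2\lesssim\min(\Delta_r,\,Lmp)$.*

The proof is in Appendix A.2. The point of (2) is that $Z$ need not have Hankel structure. Any low-rank matrix near $\Gamma G$ confines the remaining error to a known convex set of small width. Hence we never have to project onto the non-convex set $\mathcal R_r$, and an ordinary SVD suffices.

**Remark.** The two maps have separate roles. Truncating the whole lifted matrix charges the rank only once, although there are about $\log L$ tiles. Reading only the tiles keeps the width small.

## 3. Statistical Properties of the Estimator

**Measurement model.** We observe pairs $(u_n,y_n)\in\mathbb R^{mL}\times\mathbb R^p$ and form
$$X=N^{-1/2}(u_1,\dots,u_N),\qquad Y=N^{-1/2}(y_1,\dots,y_N).$$
We consider two ways of collecting them.

- *Independent sequences.* Here $y_n=G^*u_n+\xi_n$ for an unknown kernel $G^*$. The case $p=1$, $G^*\in\mathcal R_r$ is the model of Du et al. (2018).
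- *A single trajectory.* The system (1) runs for $T$ steps, and we observe $x_s$ and $y_s=Cz_s+\xi_s$. We use the $N=T-L+1$ pairs with $u_s=(x_s;\dots;x_{s-L+1})$, $L\le s\le T$. Here $G^*_t=CA^tB$ for all $t\ge0$, and $G^*$ collects the first $L$ lags.

**Estimation method.** The inputs are $r$ and a numerical tolerance $\tau>0$. Start with $j=0$, $Z_0=0$ and $\rho_0=24\|Y\|$. While $\rho_j>\tau$, do the following.

1. Find $V_j\in\Psi Z_j+\rho_j\mathcal K$ that minimizes $\|Y-VX\|^2$ over this set to within $10^{-8}\rho_j^2$.
2. Let $Z'$ be the SVD of $\Gamma V_j$ truncated to rank $2r$.
3. If $\|Z'-Z_j\|>2\rho_j$, leave the loop. Otherwise set $Z_{j+1}=Z'$ and $\rho_{j+1}=\rho_j/2$, and increase $j$.

The output is $\hat G=\Psi Z_j$.

Step 1 minimizes a convex quadratic over $\mathcal B$ whose smoothness constant is $O(\rho_j^2\|X\|_{\rm op}^2)$. Projected gradient descent reaches the required accuracy in $O(1+\|X\|_{\rm op}^2)$ iterations. Each projection takes one SVD and a projection of the singular values onto the intersection of an $\ell_1$ ball and an $\ell_2$ ball. In total the method uses
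$$O\big((1+\|X\|_{\rm op}^2)\log(2+\|Y\|/\tau)\big)$$
SVDs and matrix products of polynomial size. In both settings below, $\|X\|_{\rm op}^2\lesssim1+mL/N$ with high probability.

All our upper bounds follow from one deterministic statement.

**Proposition 6.** *Let $Y=G^\circ X+E+\Xi$ with $G^\circ\in\mathcal R_r$. Suppose that every $H\in\mathcal K$ satisfies*
$$\|H\|\le2\|HX\|+\tfrac1{48}\qquad\text{and}\qquad\langle HX,\Xi\rangle\le\nu. \tag{3}$$
*Then $\|\hat G-G^\circ\|\lesssim\nu+\|E\|+\tau$.*

We prove this in Appendix A.3. The error bound halves in every round until it reaches the noise level. After that, the test in step 3 keeps the iterates from drifting, so the noise level need not be known.

**Assumptions.** For independent sequences we use A1 and A2. For a single trajectory we use A3 and A4.

- **A1** The $u_n$ are i.i.d. and $\kappa$-sub-Gaussian, with $\mathbb Eu_nu_n^\top\succeq I$.
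- **A2** The $\xi_n$ are independent, $\sigma$-sub-Gaussian, and independent of the inputs.
- **A3** The $x_s$ are i.i.d. $N(0,I_m)$.
- **A4** The vector $(\xi_1;\dots;\xi_T)$ is $\sigma$-sub-Gaussian and independent of the inputs.

A1 allows unknown dependence between the time steps of a sequence. Under A1, the excess prediction risk lies between $\|\hat G-G^*\|^2$ and $\kappa^2\|\hat G-G^*\|^2$. A4 allows correlated noise. For example, it covers a stable system with independent white Gaussian process and output noises of variances $\sigma_z^2$ and $\sigma_y^2$, with
$$\sigma^2=\sigma_y^2+\sigma_z^2\sup_{|\omega|=1}\|C(I-\omega A)^{-1}\|_{\rm op}^2.$$
Throughout, $\delta\in(0,1)$ and $\lambda=\log(2/\delta)$.

### 3.1 Learning from Independent Sequences

**Theorem 7.** *Suppose that A1 and A2 hold and $N\ge c_0(\Delta_r'+\lambda)$. For every $G^*\in\mathbb R^{p\times mL}$, with probability at least $1-\delta$,*
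$$\|\hat G-G^*\|^2\lesssim\inf_{G\in\mathcal R_r}\|G-G^*\|^2+\frac{\sigma^2(\Delta_r+\lambda)}N+\tau^2. \tag{4}$$

Appendix A.4 contains the proof. The transition matrix may be unstable or defective, and the bound does not involve the size of $G^*$. The required number of sequences does not grow with $p$. Without noise, a kernel of order $r$ is recovered to any accuracy $\tau$ from the same sample, in time logarithmic in $1/\tau$.

The order can be chosen from the data.

**Corollary 8 (unknown order).** *Suppose that A1 and A2 hold for $2N$ sequences. Run the method on the first half for every order $1,\dots,L\min(m,p)$, and keep the output with the least squared error on the second half. For each $r$ with $N\ge c_0(\Delta'_r+\lambda)$, this estimator satisfies (4) with probability at least $1-\delta$.*

See Appendix A.5. In particular, one may take the admissible $r$ that minimizes the right side of (4).

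**Remark.** The proof also sharpens the analysis of non-convex least squares. Suppose that $G^*\in\mathcal R_r$ and that $\tilde G\in\mathcal R_r$ fits the data at least as well as $G^*$. Then $H=\tilde G-G^*$ lies in $3\|H\|\mathcal K$ by (2). Hence (3) gives $\|HX\|^2\le6\nu\|H\|$ and $\frac{15}{16}\|H\|\le2\|HX\|$. Thus $\|H\|\lesssim\nu$, which is the same rate.

### 3.2 Learning from a Single Trajectory

**Theorem 9.** *Suppose that A3 and A4 hold for a system with $r$ states, and that $T\ge c_0L(m+\log L+\lambda)$. With probability at least $1-\delta$,*
$$\|\hat G-G^*\|^2\lesssim\frac{\sigma^2(\Delta_r+\lambda)}T+\lambda\sum_{t\ge L}\|G_t^*\|^2+\tau^2 .$$

The proof is given in Appendix A.6. If $\hat G$ is extended by zeros, the same bound holds for the squared $\mathcal H_2$ error $\sum_{t\ge0}\|\hat G_t-G_t^*\|^2$. Here $L$ plays the role of the memory of the system. It sets the minimum length of the trajectory, but it enters the statistical error only through $r\log(1+L/r)$.

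### 3.3 Minimax Lower Bounds

**Theorem 10.** *Let $r\ge2$ and $\sigma>0$. Let all inputs be i.i.d. $N(0,I_m)$ and all noise vectors i.i.d. $N(0,\sigma^2I_p)$, independent of the inputs. There is a universal $c>0$ for which the following statements hold.*

*(a) For every estimator based on $N$ independent sequences, there is $G^*\in\mathcal R_r$ such that, with probability at least $1/2$,*
$$\|\hat G-G^*\|^2\ge c\,\sigma^2\max\big\{\Delta_r/N,\ e^{c\Delta'_r/N}-1\big\}.$$

*(b) For every estimator based on a trajectory of length $T$, there is a stable system with $r$ states and $\sum_{t\ge0}\|G^*_t\|^2\le\sigma^2\Delta_r/T$ such that $\|\hat G-G^*\|^2\ge c\sigma^2\Delta_r/T$ with probability at least $1/2$.*

We prove this in Appendix A.7. Together, Theorems 7 and 10 show that for $\varepsilon\le\sigma$, the number of sequences necessary and sufficient to learn every $G^*\in\mathcal R_r$ to error $\varepsilon$ with probability $3/4$ is
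$$\Theta\!\left(\frac{\sigma^2r\{m+p+\log(1+L/r)\}}{\varepsilon^2}\right).$$
The exponential term explains the condition on $N$ in Theorem 7. Below $\Delta'_r$, the worst-case error of every estimator grows exponentially in $\Delta'_r/N$. Part (b) shows that Theorem 9 is optimal, at constant confidence, over systems whose energy beyond lag $L$ is at most $\sigma^2\Delta_r/T$.

## 4. Related Work

We group earlier work by observation model and then describe the techniques we borrow.

### 4.1 Sample Complexity of Linear Recurrent Networks

The closest work is Du et al. (2018). Their bounds agree up to logarithms when $r\lesssim L\lesssim m$. Our bounds agree up to constants for all $L$, allow vector outputs, and come with an efficient estimator.

Cai et al. (2016) recover a scalar sum of $r$ exponentials from $O(r\log^2L)$ rescaled Gaussian measurements by minimizing the Hankel nuclear norm. Sun et al. (2022) develop this method for system identification. They shape the input variance across lags, and they show that i.i.d. inputs are suboptimal for that regularizer. Theorem 7 shows that unshaped inputs suffice for an efficient and optimal method.

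### 4.2 Identification of Partially Observed Systems

Oymak and Ozay (2019) and Sarkar et al. (2021) analyze least squares from a single trajectory, with errors polynomial in the number of estimated lags. Hardt et al. (2018) and Bakshi et al. (2023) give polynomial-time algorithms under conditions on the characteristic polynomial and on observability and controllability, respectively.

The closest result to Theorem 9 is due to Lee (2022). He truncates Hankel matrices of geometrically increasing sizes and obtains squared $\mathcal H_2$ error $\tilde O(r/T)$ for fixed input and output dimensions. Our tiles follow this multiscale idea. We couple the scales through one rank constraint and obtain the sharp joint dependence on $r,m,p$ and $L$.

Ostrovskii (2024) studies a scalar recurrent sequence observed directly in white noise. He gives a tractable estimator within polylogarithmic factors of the rate for sparse vectors. Such a direct noisy copy of the kernel is not available when $N<mL$, and treating the $mp$ channels separately would cost $rmp$ in place of $r(m+p)$.

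### 4.3 Weighted Hankel Matrices and Multistage Methods

Hankel matrices with power weights, and their analysis through dyadic blocks, are classical in operator theory (Peller, 2003). The coefficient bound behind Lemma 5 is a finite, matrix-valued relative of the Bernstein-type inequalities for rational functions of Pekarskii (1984). Halving a radius between convex stages is used in sparse recovery by Agarwal et al. (2012) and Juditsky et al. (2023). The new ingredient here is the pair $(\Gamma,\Psi)$ and the inclusion (2), which let such a scheme run without projecting onto the model class.

## 5. Conclusion

We determined the minimax rate for learning linear RNNs with any numbers of inputs and outputs, and we attained it in polynomial time. The result holds for independent sequences, including when they are far fewer than the lags, and it extends to a single trajectory.

Three limitations remain. The estimator returns a convolution kernel, which need not itself have order $r$. The constants are large, and we have not tuned or tested the method numerically. Finally, the lower bound requires $r\ge2$, because it uses oscillating modes.

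## Appendix A. Detailed Proofs

We use the following published results. Let $S$ be a bounded symmetric set, and let $\operatorname{rad}S=\sup_{b\in S}\|b\|$.

**Lemma 11** (Liaw et al., 2017). *Let $M$ have $N$ independent $\kappa$-sub-Gaussian rows with identity covariance. With probability at least $1-\delta$,*
$$\sup_{b\in S}\big|\|Mb\|-\sqrt N\|b\|\big|\lesssim w(S)+\sqrt\lambda\operatorname{rad}S.$$

**Lemma 12** (Talagrand's comparison inequality; see Vershynin, 2018, Section 8.6). *If $\zeta$ is $v$-sub-Gaussian, then with probability at least $1-\delta$,*
$$\sup_{b\in S}\langle\zeta,b\rangle\lesssim v\{w(S)+\sqrt\lambda\operatorname{rad}S\}.$$
*In particular, a $v$-sub-Gaussian $n_1\times n_2$ matrix has operator norm $\lesssim v(\sqrt{n_1}+\sqrt{n_2}+\sqrt\lambda)$ with probability at least $1-\delta$.*

Intersecting a fixed number of such events changes only the constants.

### A.1 Proof of Lemma 4

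**Step i: the lifting.** If $G_t=CA^tB$, then
$$(\Gamma^+G)_{ij}=(i^{-1/4}CA^{i-1})(j^{-1/4}A^{j-1}B),\qquad(\Gamma^-G)_{ij}=(i^{-1/4}CA^{a-i})(j^{-1/4}A^{L+1-a-j}B).$$
All exponents are nonnegative because $2a\le L+1$. So each half has rank at most $r$.

For any $s\ge2$,
$$\sum_{i+j=s}(ij)^{-1/2}\le2(s/2)^{-1/2}\sum_{i\le s/2}i^{-1/2}\le4 .$$
Hence $\|\Gamma G\|^2\le8\|G\|^2$ for every kernel $G$.

**Step ii: the normalization.** Since $2a\ge L$, each lag $t$ corresponds in at least one half to a sum $i+j=s$ with $2\le s\le a+1$. The interval $[s/3,s/2]$ contains at least $\max(1,\lfloor s/6\rfloor)\ge s/12$ integers $i$.

For each such $i$, the index $j=s-i$ satisfies $i\le j\le2i$ and $j\le a$. Thus $(i,j)$ belongs to a tile with $q_Q\le4i\le2s$. Also $(ij)^{-1/4}\ge(s/2)^{-1/2}$. Therefore
$$\mu_t\ge\frac s{12}(2s)^{-1/2}(s/2)^{-1/2}=\frac1{12}.$$
The identity $\Psi\Gamma G=G$ now follows from the definition of $\mu_t$.

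**Step iii: a Fourier expansion of the read-out.** Let $\alpha=(Q,\omega)$ range over tiles $Q$ and complex numbers $\omega$ with $\omega^{q}=1$, where $q=q_Q$. There are at most four tiles for each $k$, so there are at most $32L$ indices $\alpha$. Define
$$c_\alpha=\frac1q\sum_{(i,j)\in Q}\omega^{i+j}Z_{ij}\in\mathbb C^{p\times m}.$$
Set $\varphi_\alpha(t)=q^{-1/2}\omega^{-(i+j)}$ if there is $(i,j)\in Q(t)$, and $\varphi_\alpha(t)=0$ otherwise. On a tile, $i+j$ takes fewer than $q$ consecutive values. Hence $\|\varphi_\alpha\|\le1$, and Fourier inversion gives
$$(\Psi Z)_t=\mu_t^{-1}\sum_\alpha\varphi_\alpha(t)c_\alpha . \tag{5}$$

We claim that
$$\sum_\alpha\|c_\alpha\|^2\le\|Z\|^2,\qquad\sum_\alpha\|c_\alpha\|_*\le2\|Z\|_* . \tag{6}$$
We use the following fact. If submatrices occupy disjoint rows and disjoint columns, their nuclear norms sum to at most that of the whole matrix. This holds by duality, since contractions placed in those positions together form a contraction.

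Let $Z_Q$ be the submatrix on $Q=I_k\times I_{k'}$. The matrices $F=(q^{-1/2}\omega^i)_{\omega,\,i\in I_k}$ and $F'=(q^{-1/2}\omega^j)_{\omega,\,j\in I_{k'}}$ have orthonormal columns. The $c_{Q,\omega}$ are the diagonal blocks of $(F\otimes I)Z_Q(F'\otimes I)^\top$. Thus
$$\sum_\omega\|c_{Q,\omega}\|^2\le\|Z_Q\|^2,\qquad\sum_\omega\|c_{Q,\omega}\|_*\le\|Z_Q\|_*.$$
The tiles are disjoint, which gives the first part of (6). The tiles with $k'=k$ occupy disjoint rows and columns, and so do those with $k'=k+1$. This gives the second part.

**Step iv: the norm of the read-out.** On a tile of level $k$ we have $2^{k+1}\le i+j<2^{k+3}$. So each lag occurs in at most eight tiles. For a fixed tile, the map $(c_{Q,\omega})_\omega\mapsto\sum_\omega\varphi_{Q,\omega}c_{Q,\omega}$ is a contraction, being a restriction of a unitary Fourier transform. By (5), (6) and Cauchy–Schwarz,
$$\|\Psi Z\|^2\le12^2\cdot8\,\|Z\|^2\le34^2\|Z\|^2.\qquad\blacksquare$$

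### A.2 Proof of Lemma 5

The bound $w(\mathcal K)^2\le34^2Lmp$ follows from Lemma 4.

For the other bound, let $g=(g_0,\dots,g_{L-1})$ be standard Gaussian, and put $W_\alpha=\sum_t\mu_t^{-1}\varphi_\alpha(t)g_t$. By (5),
$$\langle g,\Psi Z\rangle=\sum_\alpha\operatorname{tr}(W_\alpha^\top c_\alpha).$$
The real and imaginary parts of $W_\alpha$ are standard Gaussian $p\times m$ matrices multiplied by scalars of size at most $12$. Therefore, for $v\ge0$,
$$\mathbb P\{\|W_\alpha\|_{\rm op}>24(\sqrt m+\sqrt p+v)\}\le2e^{-v^2/2}.$$
Choose $v_0^2=2\log\{m(1+L/r)\}$ and $\theta=24(\sqrt m+\sqrt p+v_0)$. Integrating the tail gives
$$\mathbb E(\|W_\alpha\|_{\rm op}-\theta)_+^2\lesssim e^{-v_0^2/2}\le\frac r{mL}.$$

Clip the singular values of $W_\alpha$ at $\theta$. The clipped matrix has operator norm at most $\theta$. The remainder has squared Frobenius norm at most $m(\|W_\alpha\|_{\rm op}-\theta)_+^2$. By (6), every $Z\in\mathcal B$ then satisfies
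$$\langle g,\Psi Z\rangle\le4\sqrt r\,\theta+\Big\{m\sum_\alpha(\|W_\alpha\|_{\rm op}-\theta)_+^2\Big\}^{1/2}.$$
There are at most $32L$ indices, so Jensen's inequality yields $w(\mathcal K)\lesssim\sqrt r\,\theta$. Since $\log m\le m$, we have $r\theta^2\lesssim\Delta_r$. $\blacksquare$

### A.3 Proof of Proposition 6

Put $D_j=\|\Gamma G^\circ-Z_j\|$ and $\rho_*=10^4(\nu+\|E\|+\tau)$. By Lemma 4 it suffices to show that the final $D_j$ is at most $5\rho_*$. Because of step 3, the iterates move by at most $4\rho_j$ in total after round $j$ begins.

**Step i: one round.** Suppose that $D_j\le\rho_j$ and $\rho_j\ge\rho_*$. By (2), $G^\circ$ is feasible in step 1. Hence $H=V_j-G^\circ$ lies in $2\rho_j\mathcal K$. Comparing the losses of $V_j$ and $G^\circ$ gives
$$\|HX\|^2\le2\langle HX,E+\Xi\rangle+10^{-8}\rho_j^2\le2\|E\|\|HX\|+4\rho_j\nu+10^{-8}\rho_j^2 .$$
It follows that
$$\|HX\|\le2\|E\|+2\sqrt{\rho_j\nu}+10^{-4}\rho_j\le0.0203\,\rho_j.$$

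The matrix $\Gamma G^\circ$ has rank at most $2r$, so $\|\Gamma V_j-Z'\|\le\|\Gamma H\|$. Using Lemma 4, and then (3) for $H/(2\rho_j)$, we get
$$\|\Gamma G^\circ-Z'\|\le2\|\Gamma H\|\le6\|H\|\le12\|HX\|+\rho_j/4\le\rho_j/2 .$$
In particular $\|Z'-Z_j\|\le3\rho_j/2$. The update is accepted, and $D_{j+1}\le\rho_{j+1}$.

**Step ii: the case $D_0\le\rho_0$.** Since $\rho_*>\tau$, induction shows that the method reaches the first index $j$ with $\rho_j<\rho_*$, and that $D_j\le\rho_j$ there. The final distance is at most $5\rho_j\le5\rho_*$.

**Step iii: the case $D_0>\rho_0$.** By (2), $\pm G^\circ\in D_0\mathcal K$. Thus
$$\|G^\circ X\|^2=\langle G^\circ X,Y-E-\Xi\rangle\le\|G^\circ X\|(\|Y\|+\|E\|)+D_0\nu .$$
Since $6\|Y\|<D_0/4$, condition (3) gives
$$D_0\le3\|G^\circ\|\le6\|G^\circ X\|+\frac{D_0}{16}\le\frac{5D_0}{16}+6\|E\|+6\sqrt{D_0\nu}.$$
This is impossible if $D_0\ge\rho_*$. So the final distance is at most $D_0+4\rho_0\le5\rho_*$. $\blacksquare$

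### A.4 Proof of Theorem 7

Fix $G^\circ\in\mathcal R_r$ whose distance to $G^*$ is within $\tau$ of the infimum. We apply Proposition 6 with $E=(G^*-G^\circ)X$ and $\Xi=N^{-1/2}(\xi_1,\dots,\xi_N)$.

**Step i: the first condition in (3) for one output.** Let $\mathcal K_1$ be the set $\mathcal K$ with $p=1$. Lemma 5 gives $w(\mathcal K_1)^2\lesssim\Delta'_r$. The covariance $\Sigma$ of $u_n$ satisfies $I\preceq\Sigma\preceq\kappa^2I$.

Apply Lemma 11 to the vectors $\Sigma^{-1/2}u_n$ and the set $\mathcal K_1\Sigma^{1/2}$. Its width is at most $\kappa w(\mathcal K_1)$ and its radius is at most $34\kappa$. For large $c_0$, with probability at least $1-\delta$,
$$\|h\|\le\|hX\|+1/100\qquad\text{for all }h\in\mathcal K_1. \tag{7}$$

**Step ii: the same condition for many outputs.** Let $H=\Psi Z$ with $Z\in\mathcal B$. Let $Z^{(b)}$ consist of the rows of $Z$ that belong to output $b$. The expression $(\sum_b\|Z^{(b)}\|_*^2)^{1/2}$ is a norm in $Z$, and it equals one on rank-one matrices of unit norm. By the SVD, it is therefore at most $\|Z\|_*$.

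Consequently the numbers
$$\beta_b=\max\{\|Z^{(b)}\|,\ \|Z^{(b)}\|_*/(2\sqrt r)\}$$
satisfy $\sum_b\beta_b^2\le2$. Row $b$ of $H$ lies in $\beta_b\mathcal K_1$. Applying (7) to each row and using Minkowski's inequality gives
$$\|H\|\le\|HX\|+\sqrt2/100\le2\|HX\|+1/48.$$

**Step iii: the second condition in (3).** By Lemma 12, $\|\Xi\|_{\rm op}\lesssim\sigma(1+\sqrt{p/N})$ with probability at least $1-\delta$.

First let $p\le N$. We have $\langle HX,\Xi\rangle=\langle H,\Xi X^\top\rangle$. Conditionally on $\Xi$, the matrix $\Xi X^\top$ is $(\kappa\|\Xi\|_{\rm op}/\sqrt N)$-sub-Gaussian. Lemmas 5 and 12 give
$$\nu\lesssim\sigma\sqrt{(\Delta_r+\lambda)/N}.$$

Now let $p>N$. Write $X_t\in\mathbb R^{m\times N}$ for the block row of $X$ at lag $t$, and put $X_\alpha=\sum_t\mu_t^{-1}\varphi_\alpha(t)X_t$. The real and imaginary parts of $X_\alpha$ are $(12\kappa/\sqrt N)$-sub-Gaussian. Since $N\ge m+\log(1+L)+\lambda$, Lemma 12 and a union bound give $\max_\alpha\|X_\alpha\|_{\rm op}\lesssim1$ with probability at least $1-\delta$. By (5) and (6), for all $Z\in\mathcal B$,
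$$\langle(\Psi Z)X,\Xi\rangle=\sum_\alpha\operatorname{tr}(c_\alpha X_\alpha\Xi^\top)\lesssim\sqrt r\,\|\Xi\|_{\rm op}\lesssim\sigma\sqrt{rp/N}.$$
As $rp\le\Delta_r$, the same bound on $\nu$ holds.

**Step iv: misspecification.** Let $F$ be a fixed kernel. The variable $\|Fu_n\|^2$ has mean between $\|F\|^2$ and $\kappa^2\|F\|^2$. Summing over the rows of $F$ shows that its sub-exponential norm is $\lesssim\|F\|^2$. When $N\ge c_0\lambda$, Bernstein's inequality gives
$$\tfrac12\|F\|^2\le\|FX\|^2\le2\kappa^2\|F\|^2 \tag{8}$$
with probability at least $1-\delta$. Taking $F=G^*-G^\circ$ bounds $\|E\|$. Proposition 6 and the triangle inequality now give (4). $\blacksquare$

### A.5 Proof of Corollary 8

Condition on the first half. Let $F_k$ be the error of the candidate of order $k$, and let $X'$ and $\Xi'$ be the normalized inputs and noises of the second half.

There are at most $Lm$ candidates, and $\lambda'=\log(2Lm/\delta)\le\Delta_r'+\lambda$. So (8) holds for $X'$ and all $F_k$ simultaneously, with probability at least $1-\delta$. By A2, with probability at least $1-\delta$ we also have
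$$|\langle F_kX',\Xi'\rangle|\le\eta\|F_kX'\|\quad\text{for all }k,\qquad\eta=\sigma\sqrt{2\lambda'/N}.$$

Let $\hat k$ be the selected order. Comparing its loss with that of order $r$ gives
$$(\|F_{\hat k}X'\|-\eta)^2\le(\|F_rX'\|+\eta)^2.$$
By (8), $\|F_{\hat k}\|\lesssim\|F_r\|+\eta$. Theorem 7 bounds $\|F_r\|$, and $\eta^2\le2\sigma^2(\Delta_r+\lambda)/N$. $\blacksquare$

### A.6 Proof of Theorem 9

Put $\ell=m+\log L+\lambda$. The assumption on $T$ gives $N\ge T/2$.

**Step i: the input covariance.** We show that $\frac12I\preceq XX^\top\preceq2I$ with probability at least $1-\delta$. Bounds of this kind appear in Oymak and Ozay (2019) and Lee (2022). We include a proof of the form that we need.

Let $J$ be an interval of times and $h\in\mathbb R^{1\times mL}$. Write $S_J(h)$ for the squared norm of the full convolution of $h$ with the input restricted to $J$. Define
$$R_k=\sum_{s:\,s,s+k\in J}x_sx_{s+k}^\top,\qquad P(\theta)=\sum_{|k|<L}(R_k-\mathbb ER_k)e^{\mathrm ik\theta},\qquad\hat h(\theta)=\sum_th_te^{-\mathrm it\theta}.$$
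Expanding the square gives
$$S_J(h)-|J|\|h\|^2=\frac1{2\pi}\int_0^{2\pi}\hat h(\theta)P(\theta)\hat h(\theta)^*\,d\theta .$$

Fix $\theta$ and a unit vector $v\in\mathbb C^m$. Then $v^*P(\theta)v$ is a centered real quadratic form in the Gaussian inputs. Its matrix has operator norm at most $2L$ and squared Frobenius norm at most $2L|J|$. By the Hanson–Wright inequality, its absolute value is $\lesssim\sqrt{L|J|\gamma}+L\gamma$ except with probability $2e^{-\gamma}$.

Take a union bound over a $1/4$-net of unit vectors, of size at most $9^{2m}$, and over $7L$ equally spaced values of $\theta$. The net loses a factor of at most two. So does the grid, by Bernstein's inequality for derivatives of trigonometric polynomials. With $\gamma$ a multiple of $\ell$, we obtain, with probability at least $1-\delta/3$,
$$\big|S_J(h)-|J|\|h\|^2\big|\lesssim(\sqrt{L|J|\ell}+L\ell)\|h\|^2\qquad\text{for all }h.$$

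Apply this to $J=\{1,\dots,T\}$ and to the sets $J_1$ and $J_2$ of its first and last $L$ times. The regression omits only the outputs before time $L$ and after time $T$. Thus
$$0\le S_J(h)-N\|hX\|^2\le S_{J_1}(h)+S_{J_2}(h).$$
Hence
$$\big|\|hX\|^2-\|h\|^2\big|\lesssim(\sqrt{L\ell/T}+L\ell/T)\|h\|^2,$$
and the claim follows for large $c_0$.

**Step ii: conclusion.** Step i implies the first condition in (3). Let $\Xi=N^{-1/2}(\xi_L,\dots,\xi_T)$. Conditionally on inputs that satisfy Step i, $\Xi X^\top$ is $\sigma\sqrt{2/N}$-sub-Gaussian. Lemmas 5 and 12 give $\nu\lesssim\sigma\sqrt{(\Delta_r+\lambda)/T}$.

We have $Y=G^*X+E+\Xi$, where $E$ has columns $N^{-1/2}\sum_{L\le t<s}G_t^*x_{s-t}$. This is a centered Gaussian matrix with $\mathbb E\|E\|^2\le\sum_{t\ge L}\|G_t^*\|^2$. Gaussian concentration gives $\|E\|^2\lesssim\lambda\,\mathbb E\|E\|^2$ with probability at least $1-\delta$. Apply Proposition 6 with $G^\circ=G^*$. $\blacksquare$

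### A.7 Proof of Theorem 10

**Step i: a packing.** Suppose that $r\ge2$ or $L<100r$. We construct $M\ge16$ stable systems with at most $r$ states such that:

- $\log M\gtrsim\Delta_r$;
- each system satisfies $\sum_{t\ge0}\|G_t\|^2\le1$;
- their kernels on the first $L$ lags are at pairwise distance at least $1/16$.

For the first family, assume $m\ge p$. This loses nothing, since transposing every $G_t$ preserves order and norms. As $r\le Lp$, there are integers $0\le\ell_b\le L$ with $\sum_{b\le p}\ell_b=r$. Let row $b$ be arbitrary at lags below $\ell_b$ and zero afterwards. A nilpotent shift realizes that row with $\ell_b$ states. We obtain a subspace of $\mathcal R_r$ of dimension $r\max(m,p)$. By a volume argument, its unit ball contains a $1/16$-separated set of size at least $16^{r\max(m,p)}$. This suffices when $L<100r$.

When $L\ge100r$, we also use a second family. Put $k=\lfloor r/2\rfloor$ and $n=\lfloor(L-1)/2\rfloor$. The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides $\exp\{\Omega(k\log(n/k))\}$ subsets $S\subset\{1,\dots,n\}$ of size $k$, with pairwise symmetric differences of size at least $k/2$. To each $S$, assign the system whose only nonzero entry is
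$$(G_t)_{11}=\frac{e^{-t/L}}{\sqrt{2kL}}\sum_{f\in S}\cos\frac{2\pi ft}L,\qquad t\ge0 .$$
It is stable and needs at most $2k\le r$ states. The cosines are orthogonal over each period of length $L$, with squared norm $L/2$. So the total energy is at most $1/\{4(1-e^{-2})\}\le1$. The pairwise distances on the first $L$ lags are at least $1/(2\sqrt2\,e)\ge1/16$.

Since $k\log(n/k)\gtrsim r\log(1+L/r)$, the larger of the two families has the required size.

**Step ii: Fano's inequality.** Multiply the kernels by $R>0$, and draw one of them uniformly. Let $\mathcal I$ be its mutual information with the data. If $\mathcal I\le\frac14\log M$, Fano's inequality shows that every test errs with probability at least
$$1-\frac{\mathcal I+\log2}{\log M}\ge\frac12.$$
Every estimator then has error at least $R/32$ with probability at least $1/2$ on some member of the family. We choose $R$ in three ways.

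For independent sequences, comparison with the zero system gives $\mathcal I\le NR^2/(2\sigma^2)$. Taking $R^2=\sigma^2\log M/(2N)$ proves the first bound in (a).

For the second bound in (a), apply Step i with one output and order $r'$, and fill the other outputs with zeros. This is allowed because $r'\ge2$ or $r'=L$. It gives $\log M\gtrsim\Delta_r'$. Each informative response has variance at most $R^2+\sigma^2$. The Gaussian law maximizes entropy at a given variance, so
$$\mathcal I\le\frac N2\log(1+R^2/\sigma^2).$$
Take $R^2=\sigma^2\{e^{(\log M)/(2N)}-1\}$.

For a single trajectory, return to the original family. Comparison with the zero system gives $\mathcal I\le TR^2/(2\sigma^2)$. Taking $R^2=\sigma^2\min(\log M,\Delta_r)/(2T)$ proves (b). $\blacksquare$
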